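# Small Uncertainty, Large Markets: Robust Bids and a Phase Transition in Random Combinatorial Auctions with Exponential Bid Caps

Claude

*Autonomous unpublished manuscript*

A bidder in a core-selecting auction knows each rival's bid to within $\varepsilon$ and maximizes her worst-case payoff. We ask whether a small $\varepsilon$ costs her little when the market is large. We answer this for a sparse random market: single-minded rivals demand $k$ random items each, an item attracts $d$ rivals on average, and each bid lies within $\varepsilon$ below a known, exponentially distributed cap. For every $k\ge2$, $d>0$ and $\varepsilon>0$, we determine the limit law of the worst-case VCG price of a fixed bundle as the number of items grows. If the bidder values a fixed number of items, one locally computed package bid is nearly optimal with high probability. Letting $\varepsilon$ then tend to zero reveals an explicit threshold $d_k$, with $d_2=\infty$ and $d_3\approx3.88$. The expected gap between worst-case and best-case prices has order $\varepsilon$ below the threshold and order $\varepsilon^{1/3}$ at it. Above the threshold, the gap does not vanish.

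*Key words:* combinatorial auctions, robust optimization, large markets, random hypergraphs, phase transition

## 1. Introduction

A small participant in a spectrum or freight auction competes directly with only a few rivals. Those rivals want other items too, so her price can depend on bids placed far from anything she values. If she protects herself against errors in her estimates of all these bids, the errors may accumulate.

Nguyen, Pekeč and Xu (n.d.), henceforth NPX, study this bidder. They show that a single-minded bidder with a high enough value should bid the largest VCG price of her bundle over her uncertainty set. They evaluate this price in examples with up to eight bidders and note that computing it is an obstacle. Their analysis prompts a question about the large markets that motivate it: *if every rival's bid is known almost exactly, is the robust bid almost the perfect-information bid?* In a fixed market, continuity says yes. We show that in large random markets the answer depends sharply on congestion.

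In Section 3, we solve the robust bidding problem asymptotically when rivals demand random $k$-item bundles and their bids lie within $\varepsilon$ below independent exponential caps. A local recursion bounds the worst-case price by assuming the worst about everything beyond a fixed distance. Our main result is that this bound is asymptotically attained at *every* congestion level $d$. This includes the range where the influence of distant assumptions does not fade and correlation-decay arguments give no answer. The limit law of the price is determined by two scalar equations.

In Section 4, we let $\varepsilon$ tend to zero in this limit. For $k=2$, small uncertainty always costs little. For $k\ge3$, this holds exactly when $d\le d_k$. Above the threshold, a bidder who resembles her rivals can guarantee only a fraction of her expected perfect-information payoff, however small $\varepsilon$ is. This fraction is asymptotic to $d^{1-k}$ as $d$ grows.

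Section 1.1 discusses earlier work, and Section 2 sets up the model. Section 5 evaluates the formulas, Section 6 discusses limitations, and Appendix A contains the proofs.

### 1.1. Related literature

**Robust bidding.** Optimal package bidding under perfect information goes back to Bernheim and Whinston (1986) and Day and Milgrom (2008). NPX introduce the worst-case problem studied here, and we use their minimax argument to certify optimality. Their policies take the worst-case VCG price as an input, whereas we determine that price. Kasberger and Schlag (2024) study a loss-based criterion in first-price auctions.

**Random packing problems.** Random bundles of a fixed size are a standard test bed for winner determination (Sandholm 2002). Galla et al. (2006) analyze random auctions with known bids by the nonrigorous cavity method. They interpret its messages as the amounts needed to win items.

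The closest rigorous work is Gamarnik, Nowicki and Swirszcz (2006), which builds on Aldous and Steele (2004). They solve weighted matching and independent set problems on sparse random graphs when a two-step distributional recursion has a unique fixed point. With exponential weights on Erdős–Rényi graphs, uniqueness always holds for matchings, and it holds for independent sets exactly up to average degree $2e$. We borrow their reduction of the exponential case to a scalar recursion. For $k=2$ and $\varepsilon=0$, our recursion is theirs.

Our local bounds adapt the expansions of Weitz (2006) and Gamarnik, Goldberg and Weber (2014). Song, Yin and Zhao (2019) and Lam and Sen (2025) give further correlation-decay results for matchings. These methods identify a quantity when its upper and lower bounds meet. We prove that, under interval uncertainty, each bound is attained in the random market even when the two stay far apart.

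**Perturbed instances.** Raising the weights of one solution and lowering all others is a standard device in interval regret problems (Aissi, Bazgan and Vanderpooten 2009). Related perturbations underlie stable instances and certified algorithms (Bilu and Linial 2012, Makarychev and Makarychev 2020). We use the device to make the prices of distant items additive. Hopkins and Li (2024) study adversarial perturbations of a tree recursion in statistical inference.

## 2. Model

The seller offers items $M=\{1,\dots,m\}$. Bidder 1 values only the items in $Q=\{1,\dots,s\}$, so $v(S)=v(S\cap Q)\ge0$ and $v(\emptyset)=0$. Each rival $j$ bids $b_j$ for one bundle $S_j$. A *packing* is a set of rivals with disjoint bundles. Two items are adjacent if some rival demands both, and distances refer to this adjacency.

Let $w_b(I)$ be the largest total bid of a packing that uses only items in $I$. For $T\subseteq I$, define
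$$p_b(T\mid I)=w_b(I)-w_b(I\setminus T).$$
Then $p_b(T)=p_b(T\mid M)$ is bidder 1's VCG price for $T$.

**Core-selecting auctions.** We use three properties of the auction. The allocation maximizes the total bid, losers pay nothing, and a winner pays at least her VCG price and at most her bid. Every core-selecting auction has these properties (Day and Milgrom 2008), including pay-as-bid and the nearest-VCG rule of Day and Cramton (2012).

**Robust optimization formulation.** Bidder 1 knows each bundle $S_j$ and a *cap* $W_j$. Her uncertainty set is the box
$$U=\{b:\ (W_j-\varepsilon)^+\le b_j\le W_j\ \text{ for all } j\}.$$
We call $(W_j-\varepsilon)^+$ the *floor* of rival $j$. The worst-case and best-case prices are
$$\bar p(T)=\max_{b\in U}p_b(T),\qquad \underline p(T)=\min_{b\in U}p_b(T).$$
As in NPX, $\pi^{MAXMIN}$ is the supremum of the payoffs she can guarantee against $U$. The quantity $\pi^{MINMAX}\ge\pi^{MAXMIN}$ is the infimum over $U$ of her perfect-information payoff.

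**The random market.** Fix $k\ge2$ and $d>0$. Each $k$-subset of $M$ is demanded by an independent Poisson number of rivals with mean $d/\binom{m-1}{k-1}$. Each item therefore attracts a Poisson($d$) number of rivals. Caps are independent exponential variables with mean one. Probabilities refer to this draw, and no distribution is placed on $U$. The parameters $k,d,s,\varepsilon$ stay fixed as $m\to\infty$.

## 3. Robust Bidding Policies in Large Markets

### 3.1. Local price bounds

We define upper and lower bounds of depth $r$, starting from $u_0(i\mid I)=\infty$ and $l_0(i\mid I)=0$. For a bundle $T=\{i_1<\dots<i_n\}$, let
$$u_r(T\mid I)=\sum_{a=1}^n u_r\big(i_a\mid I\setminus\{i_1,\dots,i_{a-1}\}\big),$$
and define $l_r(T\mid I)$ in the same way. For single items, let
$$
\begin{aligned}
u_{r+1}(i\mid I)&=\max_{j:\ i\in S_j\subseteq I}\big(W_j-l_r(S_j\setminus i\mid I\setminus i)\big)^+,\\
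l_{r+1}(i\mid I)&=\max_{j:\ i\in S_j\subseteq I}\big(W_j-\varepsilon-u_r(S_j\setminus i\mid I\setminus i)\big)^+.
\end{aligned}\tag{1}
$$
An empty maximum is zero, and we omit $I$ when $I=M$.

**Lemma 1.** *In every market with single-minded rivals, $l_r(T)\le p_b(T)\le u_r(T)$ for all $r$, $T$ and $b\in U$.*

These bounds use only rivals who demand an item at distance less than $r$ from $T$. In the random market, the expected number of such rivals is bounded independently of $m$.

### 3.2. Worst-case prices

For $\lambda\ge0$, let $G_\lambda$ be the law on $[0,\infty)$ with distribution function $\exp(-\lambda e^{-y})$. Put
$$\varphi(\lambda)=\frac{1-e^{-\lambda}}{\lambda},\qquad \mu(\lambda)=\int_0^\lambda\varphi(\tau)\,d\tau,\qquad F(\lambda)=d\,\varphi(\lambda)^{k-1},$$
with $\varphi(0)=1$. Direct integration shows that $Y\sim G_\lambda$ has $\mathbb Ee^{-Y}=\varphi(\lambda)$ and $\mathbb EY=\mu(\lambda)$. The function $F$ is strictly decreasing, so it has a unique fixed point $\lambda^*$.

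**Lemma 2.** *For every $\varepsilon>0$, the system*
$$\bar\lambda=F(\underline\lambda),\qquad \underline\lambda=e^{-\varepsilon}F(\bar\lambda)\tag{2}$$
*has exactly one solution with $\bar\lambda\ge\lambda^*$. The iterates of $\Psi(\lambda)=F(e^{-\varepsilon}F(\lambda))$ converge monotonically to $\bar\lambda$ from every starting point in $[\lambda^*,\infty)$.*

Let $\mathcal E(r,\eta)$ be the event that there are profiles $b^+,b^-\in U$ with
$$p_{b^+}(T)\ge u_r(T)-\eta\quad\text{and}\quad p_{b^-}(T)\le l_r(T)+\eta\qquad\text{for all }T\subseteq Q.$$
The next proposition is our main result.

**Proposition 1.** *In the random market, for all $k\ge2$, $s\ge1$ and $d,\varepsilon,\eta>0$,*
$$\lim_{r\to\infty}\ \liminf_{m\to\infty}\ \mathbb P\big(\mathcal E(r,\eta)\big)=1.$$
*Moreover, as $m\to\infty$,*
$$\big(\bar p(T)\big)_{T\subseteq Q}\ \Longrightarrow\ \Big(\sum_{i\in T}Y_i\Big)_{T\subseteq Q},$$
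*where the $Y_i$ are independent with law $G_{\bar\lambda}$, and the means converge. The same holds for $\underline p$ with $G_{\underline\lambda}$.*

The proof has two ideas. First, suppose that the rivals who would win at the caps bid their caps, and all others bid their floors. Bringing any loser into the allocation then costs an extra $\varepsilon$. Reallocations stay local, and the prices of distant items become additive.

Second, we alternate caps and floors on successive layers around $Q$. We know nothing about the prices that the rest of the market feeds into these layers. However, if they are high, one parity of the number of layers drives bidder 1's price to its upper bound. If they are low, the other parity does. Both choices lie in $U$.

### 3.3. A robust policy

Let $\pi_r=\max_{T\subseteq Q}\big(v(T)-u_r(T)\big)$, with maximizer $T^*$. The *local policy* bids $u_r(T^*)+\eta$ for $T^*$ and makes no other bid. It abstains if $T^*$ is empty.

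**Proposition 2.** *In every market with single-minded rivals, the local policy guarantees at least $\pi_r-\eta$. On $\mathcal E(r,\eta)$, for all valuations on $Q$ and all core-selecting rules,*
$$\pi_r-\eta\le\pi^{MAXMIN}\le\pi^{MINMAX}\le\pi_r+\eta.$$

**Remark 1.** The valuation need not be single-minded or supported on nested bundles, and the truthful allocation need not be constant over $U$. The policy solves no winner determination problem.

## 4. The Cost of Small Uncertainty

### 4.1. The range of prices

By Proposition 1, the expected range of the price of one item converges to
$$\Delta(\varepsilon)=\lim_{m\to\infty}\mathbb E\big[\bar p(\{1\})-\underline p(\{1\})\big]=\mu(\bar\lambda)-\mu(\underline\lambda).$$
Let $\rho(\lambda)=1-\lambda/(e^\lambda-1)$, which increases from $0$ to $1$. Set $d_2=\infty$. For $k\ge3$, define $\lambda_k$ and $d_k$ by
$$(k-1)\rho(\lambda_k)=1,\qquad d_k=\frac{\lambda_k}{\varphi(\lambda_k)^{k-1}}.\tag{3}$$

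**Proposition 3.** *In the random market, the following hold as $\varepsilon\downarrow0$.*

1. *If $d<d_k$, then $\displaystyle\Delta(\varepsilon)\sim\frac{1-e^{-\lambda^*}}{1-(k-1)\rho(\lambda^*)}\,\varepsilon$.*
2. *If $d=d_k$, then $\Delta(\varepsilon)\sim C_k\,\varepsilon^{1/3}$ for a constant $C_k>0$.*
3. *If $d>d_k$, then $\Delta(\varepsilon)\downarrow\mu(\lambda_+)-\mu(\lambda_-)>0$. Here $\lambda_+>\lambda^*>\lambda_-$ is the unique such pair with $\lambda_+=F(\lambda_-)$ and $\lambda_-=F(\lambda_+)$.*

Near $\lambda^*$, each layer of the market multiplies a small error by $(k-1)\rho(\lambda^*)$. Since $\rho<1$, errors can grow only when rivals demand at least three items.

### 4.2. Guaranteed payoffs

Now let bidder 1 resemble her rivals. She wants the whole set $Q$, where $s=k$, and her value $V$ is an independent exponential variable with mean one. Her optimal guarantee is $(V-\bar p(Q))^+$ (NPX, Section 4.2). If she knew that the rivals bid their caps, she could earn $(V-p_W(Q))^+$. Define
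$$\Gamma_m(\varepsilon)=\frac{\mathbb E\,(V-\bar p(Q))^+}{\mathbb E\,(V-p_W(Q))^+}.$$
Because $V$ is exponential, this is also the probability that she can guarantee a positive payoff, given that she would win against the caps.

**Proposition 4.** *In the random market, her expected guarantee converges to $\varphi(\bar\lambda)^k$. Moreover:*

1. *If $d\le d_k$, then $\lim_{\varepsilon\downarrow0}\liminf_m\Gamma_m(\varepsilon)=1$.*
2. *If $d>d_k$, then $\limsup_m\Gamma_m(\varepsilon)\le\varphi(\lambda_+)/\varphi(\lambda_-)<1$ for every $\varepsilon>0$.*
3. *For fixed $k\ge3$, both $\liminf_m\Gamma_m(\varepsilon)$ and $\limsup_m\Gamma_m(\varepsilon)$ equal $(1+o(1))\,d^{1-k}$ as $d\to\infty$, uniformly in $\varepsilon>0$.*

**Remark 2.** Above the threshold, planning for every rival to bid her cap does not approximate the worst case, even for a very narrow box.

## 5. Numerical Results

Equation (3) gives $d_3\approx3.88$, $d_4\approx2.23$ and $d_5\approx1.57$. Thus a few rivals per item suffice for the discontinuity. Table 1 evaluates the formulas for three-item bundles.

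**Table 1.** Rounded limits for $k=3$, as $m\to\infty$ and then $\varepsilon\downarrow0$.

| Rivals per item, $d$ | 2 | $d_3$ | 5 | 8 |
|---|---|---|---|---|
| Mean best-case item price | 0.72 | 0.95 | 0.38 | 0.17 |
| Mean worst-case item price | 0.72 | 0.95 | 1.79 | 2.48 |
| Upper bound on the payoff ratio | 1 | 1 | 0.35 | 0.16 |

## 6. Concluding Remarks

In the random markets studied here, a nearly optimal robust bid is easy to compute at every congestion level. Its cost changes sharply at $d_k$. Beyond that point, no fixed accuracy in estimating individual bids brings the guarantee close to the perfect-information payoff as the market grows.

The exact solution uses exponential caps and additive intervals of a common width, and we do not claim it for other distributions. The additivity argument in Lemma 3 below holds for arbitrary caps. Our worst-case profile also moves bids throughout the market. It remains open whether the same threshold governs uncertainty sets in which only a limited number of rivals may deviate.

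## References

Aissi H, Bazgan C, Vanderpooten D (2009) Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research* 197(2):427–438.

Aldous D, Steele JM (2004) The objective method: Probabilistic combinatorial optimization and local weak convergence. *Probability on Discrete Structures*, 1–72 (Springer).

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bilu Y, Linial N (2012) Are stable instances easy? *Combinatorics, Probability and Computing* 21(5):643–660.

Day R, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36(3–4):393–407.

Galla T, Leone M, Marsili M, Sellitto M, Weigt M, Zecchina R (2006) Statistical mechanics of combinatorial auctions. *Physical Review Letters* 97:128701.

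Gamarnik D, Goldberg DA, Weber T (2014) Correlation decay in random decision networks. *Mathematics of Operations Research* 39(2):229–261.

Gamarnik D, Nowicki T, Swirszcz G (2006) Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. *Random Structures & Algorithms* 28(1):76–106.

Hopkins SB, Li A (2024) Adversarially-robust inference on trees via belief propagation. *Conference on Learning Theory*.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

Lam WK, Sen A (2025) Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861.

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).

Makarychev K, Makarychev Y (2020) Certified algorithms: Worst-case analysis and beyond. *Innovations in Theoretical Computer Science*.

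Nguyen V, Pekeč S, Xu C (n.d.) Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. Manuscript, Duke University.

Sandholm T (2002) Algorithm for optimal winner determination in combinatorial auctions. *Artificial Intelligence* 135:1–54.

Song R, Yin Y, Zhao J (2019) Counting hypergraph matchings up to uniqueness threshold. *Information and Computation* 266:75–96.

Weitz D (2006) Counting independent sets up to the tree threshold. *ACM Symposium on Theory of Computing*, 140–149.

## Appendix A: Proofs

### A.1. Lemma 1

For disjoint $T,T'\subseteq I$, the definition of prices gives
$$p_b(T\cup T'\mid I)=p_b(T\mid I)+p_b(T'\mid I\setminus T).\tag{4}$$
An optimal packing either leaves item $i$ unused or gives it to one rival. Hence
$$p_b(i\mid I)=\max_{j:\ i\in S_j\subseteq I}\big(b_j-p_b(S_j\setminus i\mid I\setminus i)\big)^+.\tag{5}$$
We prove the bounds for all $I$ by induction on $r$. They are trivial at $r=0$. Equation (5) and $W_j-\varepsilon\le b_j\le W_j$ turn bundle bounds of depth $r$ into item bounds of depth $r+1$. Equation (4) extends these to bundles. ∎

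### A.2. Lemma 2

We use logarithmic coordinates. Let $x^*=\ln\lambda^*$, $g(x)=\ln F(e^x)$ and $\psi_\varepsilon(x)=g(g(x)-\varepsilon)$. Then $g'=-\sigma$, where $\sigma(x)=(k-1)\rho(e^x)>0$.

We first show that $\ln\sigma$ is strictly concave. With $\lambda=e^x$,
$$(\ln\sigma)'(x)=\frac{\lambda(\lambda e^\lambda-e^\lambda+1)}{(e^\lambda-1)(e^\lambda-1-\lambda)}=\frac{\sum_{n\ge3}n(n-2)\lambda^n/n!}{\sum_{n\ge3}(2^n-n-2)\lambda^n/n!}.$$
This is the mean of $a_n=n(n-2)/(2^n-n-2)$ under weights proportional to the terms of the denominator. Its derivative in $x$ is the covariance of $a_n$ and $n$ under those weights. The sequence $a_n$ is strictly decreasing: $a_3=1$, $a_4=4/5$, and from $n=4$ on each step less than doubles the numerator and more than doubles the denominator. The covariance is therefore negative.

Now let $\varepsilon\ge0$, and let $x>x^*$ be a fixed point of $\psi_\varepsilon$. Put $z=g(x)-\varepsilon<x^*$. Then
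$$\int_z^x\sigma=g(z)-g(x)=x-z-\varepsilon.\tag{6}$$
Jensen's inequality and strict concavity give
$$1\ge\frac1{x-z}\int_z^x\sigma\ \ge\ \exp\Big(\frac1{x-z}\int_z^x\ln\sigma\Big)>\sqrt{\sigma(z)\sigma(x)}.$$
Since $\psi_\varepsilon'(x)=\sigma(z)\sigma(x)$, we obtain
$$\psi_\varepsilon'(x)<1\quad\text{at every fixed point }x>x^*,\text{ for every }\varepsilon\ge0.\tag{7}$$
Thus $\psi_\varepsilon$ has at most one fixed point in $(x^*,\infty)$.

For $\varepsilon>0$, we have $\psi_\varepsilon(x^*)>x^*$ and $\psi_\varepsilon\le\ln d$, so there is exactly one. On $[x^*,\infty)$, the increasing map $\psi_\varepsilon$ lies above the diagonal before this point and below it afterwards. Its iterates therefore converge monotonically to that point. ∎

### A.3. Proposition 1

We begin with a deterministic lemma. Let $A$ be an optimal packing at the caps. Let $b^\circ\in U$ equal the cap on $A$ and the floor elsewhere. Write $c(T)$ for the total cap of the members of $A$ whose bundles meet $T$.

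**Lemma 3.** *Let $T=T_1\cup\dots\cup T_n$ and $L=c(T)/\varepsilon$. If the sets $T_a$ are at pairwise distance greater than $4L+2$, then $p_{b^\circ}(T)=\sum_ap_{b^\circ}(T_a)$.*

*Proof of Lemma 3.* The packing $A$ remains optimal at $b^\circ$. For $T'\subseteq T$, a *repair* of $T'$ is a packing $B$ avoiding $T'$ that maximizes the total bid $b^\circ(B)$ and, subject to this, minimizes $|A\triangle B|$.

A repair contains no zero bid outside $A$, so
$$b^\circ(B)=W(B)-\varepsilon|B\setminus A|\le W(A)-\varepsilon|B\setminus A|.$$
Dropping from $A$ the members that meet $T'$ shows that $b^\circ(B)\ge W(A)-c(T)$. Hence $|B\setminus A|\le L$.

Join two members of $A\triangle B$ when their bundles intersect. If $C$ is a union of components of this graph, then $A\triangle C$ and $B\triangle C$ are packings. Optimality of $A$ gives $b^\circ(C\cap A)\ge b^\circ(C\cap B)$. Every component $C$ must therefore meet $T'$, since otherwise $B\triangle C$ would contradict the choice of $B$.

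Paths in this graph alternate between $A$ and $B$, so they contain at most $2L+1$ rivals. A component meeting $T_a$ thus uses only items within distance $2L+1$ of $T_a$. These neighborhoods are disjoint for different $a$.

It follows that repairs of $T_1,\dots,T_n$ can be carried out simultaneously, which gives $p_{b^\circ}(T)\le\sum_ap_{b^\circ}(T_a)$. Conversely, take a repair of $T$, and let $C_a$ be the union of its components that meet $T_a$. The packing $A\triangle C_a$ avoids $T_a$. The losses of these packings relative to $A$ sum to $p_{b^\circ}(T)$, which gives the reverse inequality. ∎

*Proof of Proposition 1.* In the *random tree*, each item has a Poisson($d$) number of child rivals. Each rival has an independent exponential cap and $k-1$ child items. We use the standard exploration coupling: the neighborhoods of fixed radius around a fixed number of items converge in total variation to independent random trees of that depth. In particular, their sizes and total caps are tight, and distances between distinct fixed items tend to infinity in probability.

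**Step 1: the recursion on a tree.** On a tree, (4) and (5) become
$$X_i=\max_{j\text{ child of }i}\Big(b_j-\sum_{i'\text{ child of }j}X_{i'}\Big)^+.\tag{8}$$
Suppose the values $X_{i'}$ are independent copies of some $X\in[0,\infty]$, independent of the number and caps of the child rivals of $i$. Put $\theta=d(\mathbb Ee^{-X})^{k-1}$. If these rivals bid their caps, the number of terms in (8) exceeding $y\ge0$ is Poisson with mean $\theta e^{-y}$. At the floors, the mean is $e^{-\varepsilon}\theta e^{-y}$. Thus
$$X_i\sim G_\theta\ \text{ at the caps},\qquad X_i\sim G_{e^{-\varepsilon}\theta}\ \text{ at the floors}.\tag{9}$$
If $X\sim G_\lambda$, then $\theta=F(\lambda)$.

When the neighborhoods of the items in $Q$ are disjoint trees, the deletions in (1) remove only parent rivals. So $u_r$ and $l_r$ are additive over $Q$ and follow (8), with caps and floors alternating. For $r\ge1$, their root laws on the random tree are $G_{\alpha_r}$ and $G_{\beta_r}$, where
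$$\alpha_1=d,\quad\beta_1=0,\qquad\alpha_{r+1}=F(\beta_r),\quad\beta_{r+1}=e^{-\varepsilon}F(\alpha_r).$$
Here $\alpha_1=\alpha_2=d>\lambda^*$ and $\alpha_{r+2}=\Psi(\alpha_r)$. Lemma 2 gives $\alpha_r\to\bar\lambda$ and $\beta_r\to\underline\lambda$.

**Step 2: two cuts.** Fix $r\ge4$, integers $t\ge s$ and $n\ge1$, and $\gamma>0$. For $R\in\{r,r+1\}$, take the items at distance less than $R$ from $Q$. If there are at most $t$ of them, pad them with the lowest-numbered other items to obtain a set $D_R$ of exactly $t$ items.

Reveal all rivals whose bundles meet $D_R$. Let $\partial_R$ be the set of items outside $D_R$ in their bundles. Let $H_R$ be the market of unrevealed rivals on $M\setminus D_R$.

Call the cut *good* if the following hold:

- $D_R$ exists and $|\partial_R|\le n$.
- The item–rival incidence graph of the revealed rivals is a forest.
- The items of $Q$ and the padding items all lie in different trees.

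By the exploration coupling, the probability of a good cut tends to one as $m\to\infty$, then $n\to\infty$, then $t\to\infty$.

The exploration examines only bundles that meet $D_R$. Given its outcome, $H_R$ is therefore a Poisson market on exactly $m-t$ items with the original intensity per bundle. Relabel its items uniformly at random. The relabelled market is then independent of the revealed rivals and of the labels given to $\partial_R$. These labels form a uniform sample without replacement. The padding ensures that the size of $H_R$ carries no information about the revealed part.

**Step 3: the two outer markets share a type.** Consider a corner $b$ of the uncertainty box of a market with item set $I$. Call it *separable* if, with probability at least $1-\gamma$, a uniform $n$-subset $Z\subseteq I$ satisfies
$$p_b(T\mid I)=\sum_{i\in T}p_b(i\mid I)\qquad\text{for all }T\subseteq Z.$$
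Define its *score* as
$$d\Big(\frac1{|I|}\sum_{i\in I}e^{-p_b(i\mid I)}\Big)^{k-1}.$$
Since $\varepsilon>0$, we can fix $\delta\in(0,\lambda^*)$ with
$$e^{-\varepsilon}(\lambda^*+\delta)\le\lambda^*,\qquad e^{-\varepsilon}F(\lambda^*-\delta)\le\lambda^*.\tag{10}$$
A market has *type $+$* if it has a separable corner with score at least $\lambda^*-\delta$. It has *type $-$* if it has one with score at most $\lambda^*+\delta$. It may have both types.

We claim that, outside an event of probability $o(1)$ as $m\to\infty$, the markets $H_r$ and $H_{r+1}$ share a type whenever both exist.

Let $K$ be the set of items within distance $r$ of $\{1,\dots,t\}$, so that $D_R\subseteq K$. Let $Z$ be a uniform $n$-subset of $M\setminus D_R$. Up to total variation $o(1)$, it is a uniform $n$-subset of $M$ independent of the market. Hence $c(K\cup Z)$ is tight, while the distances among $K$ and the individual items of $Z$ tend to infinity in probability. By (4) and Lemma 3, with probability $1-o(1)$,
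$$p_{b^\circ}(T\mid M\setminus D_R)=p_{b^\circ}(D_R\cup T)-p_{b^\circ}(D_R)=\sum_{i\in T}p_{b^\circ}(i)\quad\text{for all }T\subseteq Z.\tag{11}$$

By Markov's inequality, with probability $1-o(1)$ the market satisfies (11) for all but an $o(1)$ fraction of the sets $Z$. The restriction of $b^\circ$ to $H_R$ is then separable. All but $o(m)$ of its item prices agree with those in the full market, so its score is within $o(1)$ of the full-market score of $b^\circ$. If the latter is at least $\lambda^*$, both outer markets have type $+$. Otherwise both have type $-$. This proves the claim.

**Step 4: constructing $b^+$.** Call the even depths in the trees rooted at $Q$ *high* and the odd depths *low*. Match $R$ with type $+$ if depth $R-1$ is high, and with type $-$ otherwise. Each type is matched with one of $r$ and $r+1$. Outside the exceptional events above, some $H_R$ therefore has the type matched with $R$.

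We now fix $R$ and bound the probability that $H_R$ has the matched type but the following construction fails. A union bound over the two values of $R$ will finish the argument, so we never condition on which one is used.

If $H_R$ has the matched type, choose a corner witnessing this by a fixed rule that depends only on the relabelled market. Let $\theta$ be its score and $\nu$ the empirical law of its item prices. Extend this corner to a profile $b^+\in U$. Child rivals of items at high depths bid their caps, and all other revealed rivals bid their floors.

Condition on the relabelled $H_R$. By Step 2 and separability, when $|\partial_R|\le n$ its prices are additive on subsets of $\partial_R$, except with probability at most $\gamma$. The individual prices on $\partial_R$ are within total variation $n^2/(m-t)$ of independent draws from $\nu$.

When additivity holds, a packing of revealed rivals reduces the welfare of $H_R$ by the sum of the prices of the boundary items it uses. We may then replace $H_R$ by one single-item bid on each boundary item, equal to its price. This changes $w_{b^+}(M\setminus T)$ by a constant that does not depend on $T\subseteq Q$. On a good cut the resulting market is a forest, so
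$$p_{b^+}(T)=\sum_{i\in T}X_i\qquad\text{for all }T\subseteq Q,$$
where $X_i$ follows (8), starting from the boundary prices at depth $R$.

Up to the errors just listed, it suffices to analyze independent random trees with independent $\nu$-distributed values at depth $R$. By (9), each smaller depth has a law $G_\lambda$, and we track its parameter.

- In type $+$, depth $R-1$ is high with parameter $\theta\ge\lambda^*-\delta$. Depth $R-2$ is low, with parameter $e^{-\varepsilon}F(\theta)\le\lambda^*$ by (10).
- In type $-$, depth $R-1$ is low, with parameter $e^{-\varepsilon}\theta\le\lambda^*$ by (10).

In either case, some high depth $h\ge r-3$ has parameter at least $\lambda^*$. Moving up two levels applies the increasing map $\Psi$. The topmost high depth therefore has parameter at least
$$\hat\lambda_r=\Psi^{\lfloor(r-4)/2\rfloor}(\lambda^*),$$
whatever $\nu$ is. Lemma 2 gives $\hat\lambda_r\to\bar\lambda$.

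Since $R\ge r$, monotonicity of (8) gives $l_r(i)\le X_i\le u_r(i)$ at each root. Using $\mu'\le1$,
$$\mathbb E\,[u_r(i)-X_i]\le\mu(\alpha_r)-\mu(\hat\lambda_r)\le\alpha_r-\hat\lambda_r.$$
By Markov's inequality, $\sum_{i\in Q}(u_r(i)-X_i)$ exceeds $\eta$ with probability at most $s(\alpha_r-\hat\lambda_r)/\eta$.

The existence of a suitable $b^+$ does not depend on $t$, $n$ or $\gamma$. Take the union bound over $R$. Let $m\to\infty$, then $\gamma\to0$ and $n\to\infty$, and finally $t\to\infty$. This gives
$$\limsup_{m\to\infty}\mathbb P(\text{no suitable }b^+\text{ exists})\le 2s(\alpha_r-\hat\lambda_r)/\eta,$$
which tends to zero as $r\to\infty$.

**Step 5: constructing $b^-$ and passing to the limit.** Repeat Step 4 with odd depths high and even depths low. Depth one has parameter at least $\hat\lambda_r$, so the root has parameter at most $e^{-\varepsilon}F(\hat\lambda_r)$. Hence
$$\mathbb E\,[X_i-l_r(i)]\le e^{-\varepsilon}F(\hat\lambda_r)-\beta_r\longrightarrow0,$$
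and the same argument produces $b^-$. This proves the first assertion.

On $\mathcal E(r,\eta)$, Lemma 1 gives $u_r(T)-\eta\le\bar p(T)\le u_r(T)$ for all $T\subseteq Q$. Step 1 identifies the limit law of $u_r$, and $\alpha_r\to\bar\lambda$. Letting $r\to\infty$ and then $\eta\to0$ proves convergence in distribution. The argument for $\underline p$ is the same.

All these prices are at most the total cap of the rivals meeting $Q$, whose second moment is bounded uniformly in $m$. The means therefore converge. ∎

### A.4. Proposition 2

If $T^*$ is empty, abstaining earns $\pi_r=0$. Otherwise, by Lemma 1, the bid for $T^*$ strictly exceeds $p_b(T^*)$ for every $b\in U$. Bidder 1 then wins $T^*$ and pays at most her bid, so she earns at least $\pi_r-\eta$.

On $\mathcal E(r,\eta)$, suppose the rivals bid $b^+$. If she wins $S$, she pays at least
$$p_{b^+}(S)\ge p_{b^+}(S\cap Q)\ge u_r(S\cap Q)-\eta.$$
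No bid earns more than $\pi_r+\eta$ against $b^+$. Hence $\pi^{MINMAX}\le\pi_r+\eta$. ∎

### A.5. Proposition 3

We use the notation of A.2. The identity $d=\lambda^*/\varphi(\lambda^*)^{k-1}$ shows that $\lambda^*$ increases with $d$. Thus $\sigma(x^*)$ is below, equal to or above one according as $d$ is below, equal to or above $d_k$.

Let $x_\varepsilon=\ln\bar\lambda$ and $z_\varepsilon=\ln\underline\lambda$. Since $\psi_\varepsilon$ increases with $\varepsilon$, so does $x_\varepsilon$, while $z_\varepsilon$ decreases. Also, $x_\varepsilon$ exceeds every fixed point of $\psi_0$ in $[x^*,\infty)$. By continuity, $x_\varepsilon$ decreases to the largest such fixed point as $\varepsilon\downarrow0$.

If $d>d_k$, then $\psi_0'(x^*)=\sigma(x^*)^2>1$. Since $\psi_0$ is bounded above, it has a fixed point beyond $x^*$, which is unique by (7). This proves part 3.

If $d<d_k$, then $\psi_0(x)<x$ immediately to the right of $x^*$. If $d=d_k$, then $\sigma(x^*)=1$, and Taylor expansion gives
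$$\psi_0(x^*+\tau)=x^*+\tau-\kappa\tau^3+O(\tau^4),\qquad\kappa=\tfrac12\sigma'(x^*)^2-\tfrac13\sigma''(x^*).\tag{12}$$
Log-concavity gives $\sigma''(x^*)\le\sigma'(x^*)^2$, so $\kappa\ge\sigma'(x^*)^2/6>0$. Again $\psi_0(x)<x$ immediately to the right of $x^*$.

In both cases, a first fixed point beyond $x^*$ would have derivative at least one, contrary to (7). Hence $x_\varepsilon,z_\varepsilon\to x^*$, and
$$\Delta(\varepsilon)=\int_{z_\varepsilon}^{x_\varepsilon}\big(1-e^{-e^x}\big)\,dx\sim(1-e^{-\lambda^*})(x_\varepsilon-z_\varepsilon).$$

For $d<d_k$, equation (6) gives $x_\varepsilon-z_\varepsilon\sim\varepsilon/(1-\sigma(x^*))$. This proves part 1.

For $d=d_k$, put $\tau=x_\varepsilon-x^*$. The mean value theorem gives $x_\varepsilon=\psi_\varepsilon(x_\varepsilon)=\psi_0(x_\varepsilon)+(1+o(1))\varepsilon$. By (12), $\kappa\tau^3\sim\varepsilon$. Since $z_\varepsilon-x^*\sim-\tau$, part 2 follows with $C_k=2(1-e^{-\lambda_k})\kappa^{-1/3}$. ∎

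### A.6. Proposition 4

For $p\ge0$, we have $\mathbb E(V-p)^+=\mathbb P(V>p)=e^{-p}$. By Proposition 1, the expected guarantee converges to $\varphi(\bar\lambda)^k$.

Since $\underline p\le p_W\le\bar p$, we have $\Gamma_m\le1$ and $\liminf_m\Gamma_m\ge(\varphi(\bar\lambda)/\varphi(\underline\lambda))^k$. When $d\le d_k$, both parameters tend to $\lambda^*$ as $\varepsilon\downarrow0$. This proves part 1.

Let $q_m$ be the expected fraction of items sold when the rivals bid their caps and bidder 1 is absent. We apply the Mecke equation (Last and Penrose 2017, Theorem 4.1). It says here that the expected number of winners equals the expected number of rivals, $md/k$, times the probability that an independently added rival wins. Each winner takes $k$ items, so
$$q_m=d\,\mathbb Ee^{-p_W(Q)},\qquad\Gamma_m=\frac{d\,\mathbb Ee^{-\bar p(Q)}}{q_m}.\tag{13}$$

The optimal packing at the caps is almost surely unique. An item is therefore sold exactly when its price $p_W$ is positive. Proposition 1 gives
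$$\liminf_mq_m\ge\liminf_m\mathbb P\big(\underline p(\{1\})>0\big)\ge1-e^{-\underline\lambda}.$$
The left side does not depend on $\varepsilon$. For $d>d_k$, letting $\varepsilon\downarrow0$ yields
$$\liminf_mq_m\ge1-e^{-\lambda_-}=d\,\varphi(\lambda_+)^{k-1}\varphi(\lambda_-).$$
Together with (13) and $\bar\lambda\ge\lambda_+$, this proves part 2.

For part 3, let $k\ge3$ and $d\to\infty$. Then $F(d/2)\le d(2/d)^{k-1}\to0$, so $F(F(d/2))=(1-o(1))d>d/2$. Iterating $F\circ F$ from $d/2$ shows that $\lambda_+\ge(1-o(1))d$. Since $\lambda_+\le\bar\lambda\le d$,
$$\varphi(\bar\lambda)^k=(1+o(1))\,d^{-k}\quad\text{uniformly in }\varepsilon.$$

The set of unsold items contains no rival's bundle. For fixed $a\in(0,1)$, the probability that some set of at least $am$ items contains no bundle is at most
$$2^m\exp\big(-(1+o(1))\,d\,a^km/k\big)\qquad\text{as }m\to\infty.$$
This tends to zero if $a>(k\ln2/d)^{1/k}$. Hence
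$$1-(k\ln2/d)^{1/k}\le\liminf_mq_m\le\limsup_mq_m\le1.$$
Substituting both estimates into (13) proves part 3. ∎
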